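\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\iid}{\overset{iid}{\sim}}

\title{\bf Posterior Consistency of the NP-LEAP:\\ An Elementary Proof from a Single Histogram}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The nonparametric latent exchangeability prior (NP-LEAP) borrows from historical data through two Dirichlet process mixtures. Alt, Dewaskar, Maronge, Lu and Psioda showed that, with isotropic Gaussian kernels, its posterior for the current data density is almost surely $L^1$-consistent. We give a short, self-contained proof of their theorem. The key observation is that one grid with $O(n)$ cells detects the $L^1$ distance between a given density and every mixture with a small multiple of $n$ components, whatever their locations and scales. Consistency then follows from Hoeffding's inequality, with no metric entropy calculation or general testing theorem. The Kullback--Leibler support condition is also proved directly. The argument needs no tail conditions on the base measures.
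\end{abstract}

\noindent\textit{Keywords:} Dirichlet process mixture; Dynamic borrowing; Goodness-of-fit test; Kullback--Leibler support; Stick-breaking

\section{Introduction}

Historical controls can sharpen inference in a small trial, but they can also bias it when some of them come from a different population. The latent exchangeability prior of \citet{alt2024} addresses this risk by letting each historical observation either share the distribution of the current data or not. The NP-LEAP of \citet{alt2026} models both possibilities by Dirichlet process mixture models (DPMMs). Their main result, Theorem~1 of that paper, says that the posterior recovers the current data density even when the historical sample grows in proportion to the current one.

Their proof takes eight lemmas. It introduces a weighted Hellinger pseudo-metric on the joint parameter, discretizes the weights, locations and scales of both mixtures, and bounds the entropy of the resulting sieve and the prior mass outside it. Tests come from the general theory in \citet[Appendix~D]{ghosal2017}, and Kullback--Leibler (KL) support comes from \citet{wu2008}. This paper replaces all of these steps, including the imported ones, by two elementary lemmas and an explicit test based on the current data alone.

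\subsection{Related Work}

Like \citet{alt2026}, we follow the scheme of \citet{schwartz1965} and \citet{barron1988}. KL support controls the denominator of the posterior, and a test controls the numerator outside a set of exponentially small prior mass. For Gaussian mixtures, the numerator is usually handled by covering a class of densities with small balls. One either counts the balls \citep{ghosal1999,shen2013} or sums the square roots of their prior masses \citep{walker2004,lijoi2005}. \citet{canale2017} combine the two methods for multivariate location-scale mixtures. These analyses impose tail conditions on the prior for locations and scales. From \citet{shen2013} we keep the idea of truncating the stick-breaking series.

Tests based on a partition with $O(n)$ cells, and their use for posterior consistency, are due to \citet{barron1988,barron1989}. They apply directly to densities that are close to their own histograms, which a mixture with narrow components need not be. \citet{bariletto2025} observe that univariate normal mixtures with a fixed number of components cannot oscillate enough to separate weak from strong consistency. Our Lemma~\ref{lem:grid} is a quantitative relative of that observation, valid in every dimension with the number of components proportional to $n$. \citet{bariletto2026} also avoid prior entropy conditions and remove tail assumptions. Their mixture results concern univariate location mixtures, and work by showing that the common scale does not vanish too quickly under the posterior.

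For KL support we reserve a little weight for one wide Gaussian component. This is a familiar device. In particular, \citet{nguyen2026} uses it to approximate continuous positive densities by finite Gaussian mixtures, under the same integrability condition that we impose.

\subsection{Contributions}

The proof is simpler in three respects. First, it partitions the sample space and leaves the mixture parameters untouched. The step that permits this, Lemma~\ref{lem:grid}, uses only that the kernel decreases with the distance from its center. Second, the historical likelihood integrates out of the numerator, so the nonexchangeable component needs neither a metric nor a sieve. Third, KL support follows from splitting off the first stick and applying dominated convergence. Beyond basic analysis and probability, we use only the stick-breaking representation and Hoeffding's inequality.

Section~\ref{sec:method} gives the model, the theorem and a proof sketch. Section~\ref{sec:discussion} discusses the scope of the argument. The complete proof is in Appendix~\ref{app:proof}.

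\section{Methodology}
\label{sec:method}

\subsection{Dirichlet process mixture models}

For $\theta=(m,\sigma)\in\Theta\doteq\R^d\times(0,\infty)$, let $\phi_\theta$ be the $N(m,\sigma^2I_d)$ density. By a \emph{Gaussian mixture} we mean a density
\begin{equation}
f=\sum_{k=1}^\infty w_k\phi_{\theta_k},
\qquad \theta_k=(m_k,\sigma_k)\in\Theta,\quad w_k\ge0,\quad \sum_{k=1}^\infty w_k=1 .
\label{eq:mixture}
\end{equation}
Let $\mu\sim\mathrm{DP}(\alpha,P_0)$, where $\alpha>0$ and $P_0$ is a probability measure on $\Theta$. By \citet{sethuraman1994}, the random density $f_\mu\doteq\int\phi_\theta\,\mu(d\theta)$ can be realized as \eqref{eq:mixture} with
\begin{equation}
w_k=V_k\prod_{j<k}(1-V_j),\qquad V_k\iid\mathrm{Beta}(1,\alpha),\qquad \theta_k\iid P_0,
\label{eq:stick}
\end{equation}
the two sequences being independent. We identify $\mu$ with these sequences. Since $\sum_{k>H}w_k=\prod_{k\le H}(1-V_k)$, Markov's inequality gives the prior bound
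\begin{equation}
\Pi\Big(\sum_{k>H}w_k>\delta\Big)\le\frac1\delta\Big(\frac{\alpha}{1+\alpha}\Big)^{H}
\qquad(\delta>0,\ H=0,1,\ldots).
\label{eq:tail}
\end{equation}

\subsection{Nonparametric latent exchangeability prior}

The NP-LEAP has parameter $\psi=(\mu,\nu,\gamma)$. Under the prior $\Pi$, the components $\mu\sim\mathrm{DP}(\alpha,P_0)$, $\nu\sim\mathrm{DP}(\eta,Q_0)$ and $\gamma\in[0,1]$ are independent. Put $g_\nu\doteq\int\phi_\theta\,\nu(d\theta)$. Given $\psi$, the current sample $\bm Y_n$ and the historical sample $\bm Y_{n_0}$ are modeled as independent, with
\[
Y_1,\ldots,Y_n\iid f_\mu,\qquad
Y_{01},\ldots,Y_{0n_0}\iid h_\psi\doteq\gamma f_\mu+(1-\gamma)g_\nu .
\]
We write $P(\cdot\mid\bm Y_n,\bm Y_{n_0})$ for the posterior, $\KL(p|q)\doteq\int p\log(p/q)$, $u_+\doteq\max(u,0)$ and $\log_+u\doteq(\log u)_+$.

\subsection{Posterior consistency}

\begin{theorem}
\label{thm:main}
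Let $f_0,g_0$ be densities on $\R^d$ and let $\gamma_0\in[0,1]$. Let $Y_1,Y_2,\ldots\iid f_0$ and, independently, $Y_{01},Y_{02},\ldots\iid h_0\doteq\gamma_0f_0+(1-\gamma_0)g_0$. Let $n_0=n_0(n)\le bn$ for a constant $b$. Assume that
\begin{enumerate}
\item $\int p(x)\{\log_+p(x)+\|x\|^2\}\,dx<\infty$ for $p=f_0$ and for $p=g_0$;
\item $P_0$ and $Q_0$ have full support in $\Theta$;
\item $\gamma_0$ belongs to the support of the prior on $\gamma$.
\end{enumerate}
Then for every $\epsilon>0$ there is a $c>0$ such that, as $n\to\infty$,
\[
P\big(\|f_\mu-f_0\|_1>\epsilon\mid\bm Y_n,\bm Y_{n_0}\big)=O(e^{-cn})
\qquad\text{almost surely.}
\]
\end{theorem}

\begin{proof}[Proof sketch]
Cut a large cube into $O(n)$ cells, and reject $f_0$ if some union of cells contains too few current observations. By \eqref{eq:tail}, only the first $\kappa n$ components of $f_\mu$ matter, for any fixed $\kappa>0$. When $\kappa$ is small, the cells near their centers have little mass under $f_0$. Across any other cell, the distance to each center changes by a factor close to one. We can therefore round the set $\{f_\mu<f_0\}$, which attains the total variation distance, to a union of cells with little loss. The test then makes the numerator of the posterior exponentially small, while KL support prevents the denominator from decaying exponentially.
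\end{proof}

\paragraph*{Remark}
Theorem~\ref{thm:main} contains Theorem~1 of \citet{alt2026}. Their Assumption~6 makes $f_0$ and $g_0$ bounded with a finite moment of order greater than two, which implies condition~1. Their base measures are products whose factors have full support by their Assumption~5, which implies condition~2. Condition~3 is the same as theirs, and their regime $n_0/n\to\beta<\infty$ gives $n_0\le bn$. We do not use the continuity or local lower bound conditions on $f_0$ and $g_0$, nor the product form, moments or tails of the base measures.

\section{Discussion}
\label{sec:discussion}

The proof shows why borrowing causes no asymptotic bias. The current data rule out wrong densities at an exponential rate, and the historical likelihood ratio, whose mean is at most one, cannot undo this. The prior on $g_\nu$ enters only through its KL support, so any independent prior with $g_0$ in its KL support would serve. Taking $n_0=0$ gives consistency of the ordinary isotropic location-scale DPMM for every base measure of full support.

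Lemma~\ref{lem:grid} holds, with the same proof, for location-scale mixtures of any radially nonincreasing density. It does not cover Gaussian kernels with unrestricted covariance matrices. As in the original theorem, we do not treat censoring, covariates or contraction rates, and we make no claim about the unidentified pair $(\gamma_0,g_0)$.

\appendix
\section{Posterior consistency proof}
\label{app:proof}

The first lemma serves the denominator of the posterior and the second serves the numerator. They are proved in Sections~\ref{app:kl} and~\ref{app:grid}.

\begin{lemma}[KL support condition]
\label{lem:kl}
Let $p$ be a density with $\int p(x)\{\log_+p(x)+\|x\|^2\}\,dx<\infty$, and let $P_0$ have full support. Then $\Pi(\KL(p|f_\mu)<\tau)>0$ for every $\tau>0$.
\end{lemma}

\begin{lemma}[Grid condition]
\label{lem:grid}
Let $p$ be any density on $\R^d$ and let $\delta>0$. There exist $\kappa>0$ and, for all large $n$, a family $\mathcal B_n$ of at most $e^{\delta^2n}$ Borel sets such that every Gaussian mixture \eqref{eq:mixture} satisfies
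\begin{equation}
\frac12\|f-p\|_1\le\max_{B\in\mathcal B_n}\int_B(p-f)+\sum_{k>\kappa n}w_k+4\delta .
\label{eq:grid}
\end{equation}
\end{lemma}

We also use the inequality of \citet{hoeffding1963}: if $S\sim\mathrm{Bin}(n,\pi)$ and $\delta>0$, then each of the events $S/n\ge\pi+\delta$ and $S/n\le\pi-\delta$ has probability at most $e^{-2\delta^2n}$.

\subsection{Proof of Theorem \ref{thm:main}}

Let $\mathbb P$ and $\mathbb E$ refer to the true law of the data, and put $A\doteq\{\psi:\|f_\mu-f_0\|_1>\epsilon\}$. The posterior probability of $A$ is $N_n/D_n$, where
\[
R_n(\psi)\doteq\prod_{i=1}^n\frac{f_\mu(Y_i)}{f_0(Y_i)}\prod_{j=1}^{n_0}\frac{h_\psi(Y_{0j})}{h_0(Y_{0j})},
\qquad N_n\doteq\int_AR_n\,d\Pi,\qquad D_n\doteq\int R_n\,d\Pi .
\]

\paragraph*{Step 1: the numerator.}
Apply Lemma~\ref{lem:grid} with $p=f_0$ and $\delta=\epsilon/14$, and define the event
\[
E_n\doteq\Big\{\frac1n\sum_{i=1}^n\mathbf 1_B(Y_i)>\int_Bf_0-\delta\ \text{ for all }B\in\mathcal B_n\Big\}.
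\]
Hoeffding's inequality and a union bound give $\mathbb P(E_n^c)\le e^{-\delta^2n}$. By the Borel--Cantelli lemma, almost surely $E_n$ occurs for all large $n$.

Let $\mathbb P_\psi$ be the law of the two samples under $\psi$. If $\psi\in A$ and $\sum_{k>\kappa n}w_k\le\delta$, then \eqref{eq:grid} yields a set $B\in\mathcal B_n$ with $\int_B(f_0-f_\mu)>2\delta$. On $E_n$, the proportion of current observations in this set exceeds $\int_Bf_\mu+\delta$. Hence $\mathbb P_\psi(E_n)\le e^{-2\delta^2n}$ for such $\psi$. A change of measure gives $\mathbb E[\mathbf 1_{E_n}R_n(\psi)]\le\mathbb P_\psi(E_n)$ for every $\psi$, so by Fubini's theorem and \eqref{eq:tail},
\[
\mathbb E[\mathbf 1_{E_n}N_n]\le\int_A\mathbb P_\psi(E_n)\,\Pi(d\psi)
\le e^{-2\delta^2n}+\frac1\delta\Big(\frac\alpha{1+\alpha}\Big)^{\lfloor\kappa n\rfloor}\le e^{-3cn}
\]
for some $c>0$ and all large $n$. Markov's inequality and the Borel--Cantelli lemma now show that, almost surely, $N_n\le e^{-2cn}$ for all large $n$.

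\paragraph*{Step 2: the denominator.}
Put $\tau\doteq c/(1+b)$ and
\[
U\doteq\{\psi:\KL(f_0|f_\mu)<\tau,\ \KL(h_0|h_\psi)<\tau\}.
\]
The log-sum inequality gives
\[
\KL(h_0|h_\psi)\le\gamma_0\KL(f_0|f_\mu)+(1-\gamma_0)\KL(g_0|g_\nu)
+\KL\big(\mathrm{Ber}(\gamma_0)\,|\,\mathrm{Ber}(\gamma)\big),
\]
and the last term tends to zero as $\gamma\to\gamma_0$. Thus $\Pi(U)>0$, by Lemma~\ref{lem:kl} for each of the two mixtures, condition~3 and prior independence.

Fix $\psi\in U$. By the strong law of large numbers, the positive sequences
\[
e^{\tau\ell}\prod_{i=1}^{\ell}\frac{f_\mu(Y_i)}{f_0(Y_i)}
\qquad\text{and}\qquad
e^{\tau\ell}\prod_{j=1}^{\ell}\frac{h_\psi(Y_{0j})}{h_0(Y_{0j})}
\qquad(\ell=0,1,\ldots)
\]
almost surely tend to infinity, and so are bounded away from zero. Since $\tau(n+n_0)\le cn$, it follows that $Z(\psi)\doteq\inf_ne^{cn}R_n(\psi)>0$ almost surely. By Fubini's theorem, almost surely $Z(\psi)>0$ for $\Pi$-almost every $\psi\in U$, and then
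\[
\inf_ne^{cn}D_n\ge\int_UZ\,d\Pi>0 .
\]
Together with Step~1, this gives $N_n/D_n=O(e^{-cn})$ almost surely. \qed

\paragraph*{Remark}
If $n_0/n\to\beta\in(0,\infty)$, the same proof gives $L^1$ consistency of $h_\psi$ at $h_0$. Listing the components of $f_\mu$ and $g_\nu$ alternately writes $h_\psi$ in the form \eqref{eq:mixture}, and its weights after the first $2H$ have expected sum at most $\max\{\alpha/(1+\alpha),\eta/(1+\eta)\}^H$. Step~1 therefore applies to the historical sample with $p=h_0$, and Step~2 is unchanged. For this prior we thus also recover the convergence in the weighted Hellinger pseudo-metric obtained in Section~E of the supplement to \citet{alt2026}.

\subsection{Proof of the KL support condition}
\label{app:kl}

\begin{proof}[Proof of Lemma \ref{lem:kl}]
We first check that
\begin{equation}
\Pi(\|f_\mu-p\|_1<r)>0\qquad\text{for every }r>0.
\label{eq:l1}
\end{equation}
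The convolution $\int\phi_{(m,\sigma)}\,p(m)\,dm$ tends to $p$ in $L^1$ as $\sigma\to0$. The map $\theta\mapsto\phi_\theta$ is $L^1$-continuous, so rounding $m$ to a finite set approximates each convolution by a finite mixture. Shrinking the weights slightly, we obtain $q=\sum_{k\le H}w_k\phi_{\theta_k}$ with $w_k>0$, $\sum_{k\le H}w_k<1$ and $\|q-p\|_1<r/2$. Such weights arise in \eqref{eq:stick} from some $V_1,\ldots,V_H\in(0,1)$. The inequality $\|q-p\|_1<r/2$ therefore defines a nonempty open set of values of $(V_k,\theta_k)_{k\le H}$, which has positive prior probability. On this set $\|f_\mu-q\|_1=1-\int q=\int(p-q)<r/2$, proving \eqref{eq:l1}.

Now split off the first stick:
\[
f_\mu=V_1\phi_{\theta_1}+(1-V_1)\tilde f,
\]
where $\tilde f$ has the same law as $f_\mu$ and is independent of $(V_1,\theta_1)$. Put $s\doteq1-e^{-\tau/2}$. The event $G\doteq\{s/2<V_1<s,\ \|m_1\|<1,\ 1<\sigma_1<2\}$ has positive probability. On $G$ we have $V_1\phi_{\theta_1}(x)\ge ae^{-\|x\|^2}$ with $a\doteq(s/2)e^{-1}(8\pi)^{-d/2}$, and so $\KL(p|f_\mu)\le J(\tilde f)$, where for a density $u$
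\[
J(u)\doteq\int p(x)\log_+\frac{p(x)}{ae^{-\|x\|^2}+(1-s)u(x)}\,dx .
\]
For every $u$, the integrand is at most the integrable function $p(x)\log_+\{p(x)e^{\|x\|^2}/a\}$. Dominated convergence, along almost everywhere convergent subsequences, shows that $J$ is $L^1$-continuous. Since $J(p)\le-\log(1-s)=\tau/2$, we have $J<\tau$ on an $L^1$ ball around $p$. By \eqref{eq:l1} and independence, with positive probability $G$ occurs and $\tilde f$ lies in that ball.
\end{proof}

\subsection{Proof of the grid condition}
\label{app:grid}

\begin{proof}[Proof of Lemma \ref{lem:grid}]
Replacing $p$ by a density within $L^1$ distance $\delta$ changes each side of \eqref{eq:grid} by at most $\delta/2$. It is therefore enough to prove \eqref{eq:grid} with $3\delta$ in place of $4\delta$ when $p$ is continuous and vanishes outside a cube $K$.

Partition $K$ into $\lfloor(\delta^2n)^{1/d}\rfloor^d$ equal cubical cells, and let $\mathcal B_n$ consist of all unions of cells, including the empty one. Then $|\mathcal B_n|\le2^{\delta^2n}$, and the cell diameter $r_n$ satisfies $nr_n^d=O(1)$. Take $n$ so large that $p$ varies by at most $\delta/\vol(K)$ on each cell.

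Put $t\doteq\delta/d$. Given a mixture $f$, call a cell \emph{near} if its distance from some center $m_k$ with $k\le\kappa n$ is less than $r_n/t$, and \emph{far} otherwise. The near cells are covered by at most $\kappa n$ balls of radius $(1+1/t)r_n$. Their total mass under $p$ is thus at most
\[
\|p\|_\infty\,\kappa n\,\{2(1+1/t)r_n\}^d ,
\]
and we fix $\kappa>0$, independent of $n$ and $f$, so that this is at most $\delta$.

Contract each of the leading components toward its center, without renormalizing:
\[
f_*(x)\doteq\sum_{k\le\kappa n}w_k\,\phi_{\theta_k}\big(m_k+(1+t)(x-m_k)\big).
\]
Each $\phi_{\theta_k}$ decreases with the distance from $m_k$, so $f_*\le f$. Writing $T\doteq\sum_{k>\kappa n}w_k$, a change of variables gives
\begin{equation}
\int(f-f_*)=1-(1+t)^{-d}(1-T)\le T+dt=T+\delta .
\label{eq:loss}
\end{equation}
If $x$ and $y$ lie in the same far cell, then $\|y-m_k\|\le\|x-m_k\|+r_n\le(1+t)\|x-m_k\|$ for all $k\le\kappa n$. Hence, whatever the scales $\sigma_k$,
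\begin{equation}
f_*(x)\le f(y).
\label{eq:compare}
\end{equation}

Let $B\in\mathcal B_n$ be the union of the far cells that meet $\{f<p\}$. Outside $B$, the function $(p-f)_+$ can be positive only on near cells, so $\int_{B^c}(p-f)_+\le\delta$. For $x\in B$, choose $y$ in the same cell with $f(y)<p(y)$. By \eqref{eq:compare},
\[
f_*(x)\le f(y)<p(y)\le p(x)+\delta/\vol(K).
\]
Thus $(f-p)_+\le f-f_*+\delta/\vol(K)$ on $B$, and \eqref{eq:loss} gives $\int_B(f-p)_+\le T+2\delta$. Finally,
\begin{align*}
\frac12\|f-p\|_1=\int(p-f)_+
&=\int_B(p-f)+\int_B(f-p)_++\int_{B^c}(p-f)_+\\
&\le\int_B(p-f)+T+3\delta . \qedhere
\end{align*}
\end{proof}

\begin{thebibliography}{99}

\bibitem[Alt et~al.(2024)]{alt2024}
Alt, E.~M., Chang, X., Jiang, X., Liu, Q., Mo, M., Xia, H.~A. and Ibrahim, J.~G. (2024).
LEAP: the latent exchangeability prior for borrowing information from historical data.
\emph{Biometrics} 80, ujae083.

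\bibitem[Alt et~al.(2026)]{alt2026}
Alt, E.~M., Dewaskar, M., Maronge, J.~M., Lu, Y. and Psioda, M.~A. (2026).
NP-LEAP: Nonparametric latent exchangeability prior for model-lean borrowing from historical data.
arXiv:2608.16688.

\bibitem[Bariletto et~al.(2025)]{bariletto2025}
Bariletto, N., Flores, B. and Walker, S.~G. (2025).
Posterior consistency in parametric models via a tighter notion of identifiability.
arXiv:2504.11360.

\bibitem[Bariletto and Walker(2026)]{bariletto2026}
Bariletto, N. and Walker, S.~G. (2026).
Posterior consistency of infinite Gaussian mixtures with Kullback--Leibler support.
arXiv:2612.37389.

\bibitem[Barron(1988)]{barron1988}
Barron, A.~R. (1988).
The exponential convergence of posterior probabilities with implications for Bayes estimators of density functions.
Technical Report 7, Department of Statistics, University of Illinois.

\bibitem[Barron(1989)]{barron1989}
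Barron, A.~R. (1989).
Uniformly powerful goodness of fit tests.
\emph{Annals of Statistics} 17, 107--124.

\bibitem[Canale and De~Blasi(2017)]{canale2017}
Canale, A. and De~Blasi, P. (2017).
Posterior asymptotics of nonparametric location-scale mixtures for multivariate density estimation.
\emph{Bernoulli} 23, 379--404.

\bibitem[Ghosal et~al.(1999)]{ghosal1999}
Ghosal, S., Ghosh, J.~K. and Ramamoorthi, R.~V. (1999).
Posterior consistency of Dirichlet mixtures in density estimation.
\emph{Annals of Statistics} 27, 143--158.

\bibitem[Ghosal and van~der Vaart(2017)]{ghosal2017}
Ghosal, S. and van~der Vaart, A. (2017).
\emph{Fundamentals of Nonparametric Bayesian Inference}.
Cambridge University Press.

\bibitem[Hoeffding(1963)]{hoeffding1963}
Hoeffding, W. (1963).
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association} 58, 13--30.

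\bibitem[Lijoi et~al.(2005)]{lijoi2005}
Lijoi, A., Pr\"unster, I. and Walker, S.~G. (2005).
On consistency of nonparametric normal mixtures for Bayesian density estimation.
\emph{Journal of the American Statistical Association} 100, 1292--1296.

\bibitem[Nguyen(2026)]{nguyen2026}
Nguyen, H.~D. (2026).
Characterisations of Kullback--Leibler approximation by finite Gaussian mixtures.
arXiv:2604.10899.

\bibitem[Schwartz(1965)]{schwartz1965}
Schwartz, L. (1965).
On Bayes procedures.
\emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und Verwandte Gebiete} 4, 10--26.

\bibitem[Sethuraman(1994)]{sethuraman1994}
Sethuraman, J. (1994).
A constructive definition of Dirichlet priors.
\emph{Statistica Sinica} 4, 639--650.

\bibitem[Shen et~al.(2013)]{shen2013}
Shen, W., Tokdar, S.~T. and Ghosal, S. (2013).
Adaptive Bayesian multivariate density estimation with Dirichlet mixtures.
\emph{Biometrika} 100, 623--640.

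\bibitem[Walker(2004)]{walker2004}
Walker, S.~G. (2004).
New approaches to Bayesian consistency.
\emph{Annals of Statistics} 32, 2028--2043.

\bibitem[Wu and Ghosal(2008)]{wu2008}
Wu, Y. and Ghosal, S. (2008).
Kullback Leibler property of kernel mixture priors in Bayesian density estimation.
\emph{Electronic Journal of Statistics} 2, 298--331.

\end{thebibliography}

\end{document}
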